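# IRREDUCIBLE?

Claude

*Autonomous unpublished manuscript*

### The existence of a measurable theory of chance with prescribed laws is $\boldsymbol\Sigma^1_2$-complete

**Abstract.** A reductionist theory of chance assigns laws of chance to worlds. It can obey the Principal Principle only if each of its laws is certain of the set of worlds assigned to it. Which systems of laws admit such a theory? We show that, when worlds are infinite binary sequences and theories are Borel measurable, this question is $\boldsymbol\Sigma^1_2$-complete. So no criterion has lower projective complexity than the definition. This holds already for $G_\delta$ systems of exchangeable laws that a single computable estimator identifies in probability. It also holds if self-undermining theories are allowed, and for the statistical question of whether a system has a strongly consistent estimator. One consequence is that some effectively presented system admits a theory that a computable prior both defers to (via regular conditional probabilities) and learns (via weak merging), yet admits no hyperarithmetic theory at all.

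## §1. Introduction.

Reductionists hold that the law of chance at a world is fixed by the pattern of events there. Lewis's Principal Principle [10, 11] asks that rational credence, conditional on the hypothesis that $\lambda$ is the law, should agree with $\lambda$. Applied to that very hypothesis, it requires $\lambda$ to give probability one to the worlds at which $\lambda$ is the law. So a reductionist who is handed a system of candidate laws must divide the worlds among them so that each law is certain of its own share. When can this be done?

Belot [3] examines the Principal Principle for worlds that are infinite binary sequences. He shows that, if conditional probabilities are ratios, it can be satisfied exactly when the theory has countably many laws and each is certain of its share. For uncountable theories, such as frequentism, he considers a version using regular conditional probabilities and a version requiring that the chances be learned. He finds that computability is a serious obstacle, and challenges reductionists to produce theories suited to computable priors. His analysis begins with a theory in hand. We begin with the laws and ask whether there is a theory to be had.

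Statisticians know this as the question of whether a family of measures has a *perfect statistic*, or is *completely orthogonal*. It is closely tied to the existence of consistent estimators [5]. There is a natural necessary condition: for each probability distribution over the laws, some division of the worlds must work for almost every law. Mauldin, Preiss, and von Weizsäcker [12] showed that a condition of this kind suffices for $\sigma$-compact families. Building on Blackwell [4], they also showed that it does not suffice in general (see also [13]). Weis [16] obtained an exact characterization by quantifying over all *finitely additive* distributions, which cannot in general be coded by real numbers.

These results leave room for a concrete criterion, perhaps the necessary condition together with a ban on Blackwell's example. They also leave room for a canonical construction. Any two successful divisions agree almost everywhere according to every law, so there seems to be nothing to choose.

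We show that there is no such criterion and no such construction. Whether a $G_\delta$ system of laws has a Borel measurable reduction is as hard as any question of the form "is there a real such that, for all reals, a given Borel condition holds?" The laws that we use are exchangeable, and are learned by Laplace's rule of succession. Each of our systems falls at one of two extremes. Either the law can almost surely be estimated from finite data, or every Borel rule for reading the chance of a single trial off the complete history is almost surely wrong under one of the laws.

Sections 2 and 3 give the definitions, review the positive results, and state the main theorem. Section 4 constructs the systems, and Sections 5 and 6 establish the two extremes. Section 7 draws the consequences.

### 1.1. Worlds and laws.

Worlds are members of $2^\omega$, and $S{\restriction}n$ is the string of the first $n$ bits of $S$. Laws are members of $\mathcal P$, the compact metrizable space of Borel probability measures on $2^\omega$ with the weak topology. We write $\lambda(0)$ for the chance that the first bit is $0$. A *prior* is a member of $\mathcal P$ that gives every string positive probability.

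The Bernoulli measure with bias $b$ towards $0$ is $\nu_b$. The *exchangeable* laws are the mixtures of Bernoulli measures. The *Bayes–Laplace prior* is the computable measure $\bar\nu=\int_0^1\nu_b\,db$.

A *system* is a Borel subset of $\mathcal P$. We code a $G_\delta$ system by an array of basic open sets $B_{ij}$ that presents it as $\bigcap_i\bigcup_jB_{ij}$. It is *effective* if it has a computable code.

### 1.2. Trees and complexity.

We work in ZFC and write $\mathcal N=\omega^\omega$. If $T$ is a tree on $2\times\omega$ and $y\in2^\omega$, let
$$T_y=\{u\in\omega^{<\omega}:(y{\restriction}|u|,u)\in T\}.$$
Call $T$ *good* if some $T_y$ has no infinite branch, and *bad* otherwise.

By the tree representation of coanalytic sets, the good trees form a $\boldsymbol\Sigma^1_2$-complete set: every $\boldsymbol\Sigma^1_2$ subset of $2^\omega$ is a continuous preimage of it. In particular it is not $\boldsymbol\Pi^1_2$. Likewise, every (lightface) $\Sigma^1_2$ subset of $\omega$ has the form $\{e:T^e\text{ is good}\}$ for some uniformly computable trees $T^e$ [14].

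We use the following standard facts.

* **(F1)** If $T$ is bad, there is a universally measurable map sending each $y$ to a branch of $T_y$ [8, 18.1 and 21.10].
* **(F2)** A Borel subset of a product of two nonempty Polish spaces that has countable sections is covered by the graphs of countably many Borel maps [8, 18.10].
* **(F3)** In any topological space, each Borel set differs from an open set by a meagre set [8, 8.22].
* **(F4)** Let $Z$ be Polish and $A\subseteq Z\times2^\omega$. If $A$ is Borel, then $(z,\lambda)\mapsto\lambda(A_z)$ is Borel. If $A$ is analytic, so is the relation $\lambda(A_z)>q$ [8, 17.25 and 29.26]. The latter also holds for lightface $\Sigma^1_1$ sets [7].

## §2. Reduction.

**Definition 2.1.** A *theory* is a Borel map $L$ from a Borel set of worlds into $\mathcal P$ such that $\lambda(L=\lambda)>0$ for each $\lambda$ in its image. These $\lambda$ are its *laws*. The theory is *proper* if $\lambda(L=\lambda)=1$ for each of them.

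These are measurable theories in the sense of [3, Definitions 2.1 and B.2]. The Principal Principle forces propriety on any account of conditional probability that makes a hypothesis certain given itself. Improper theories undermine themselves. The positivity requirement is what allows the New Principle of Hall [6] and Lewis [11] to be applied to them.

**Definition 2.2.** A system $K$ is:

* *reducible* if it is the set of laws of a proper theory, called a *reduction* of $K$;
* *weakly reducible* if it is the set of laws of a theory;
* *estimable* if some map $E:2^{<\omega}\to\mathcal P$ is strongly consistent for it, meaning that $E(S{\restriction}n)\to\lambda$ holds $\lambda$-almost surely for each $\lambda\in K$.

If a Borel partial map $L$ satisfies $\lambda(L=\lambda)=1$ for all $\lambda\in K$, then its restriction to $L^{-1}(K)$ is a reduction. Taking $L(S)=\lim_nE(S{\restriction}n)$, we see that estimable systems are reducible.

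**Example 2.3.** A countable system is reducible if and only if its laws are pairwise singular. Every system of stationary ergodic laws is estimable, by the ergodic theorem. Frequentism is the resulting reduction of the Bernoulli measures.

We will refer to two of Belot's principles [3, Definitions B.7 and 5.19].

**Definition 2.4.** A prior $\mu$ satisfies $\mathrm{CCP}^{**}$ for a proper theory $L$ if $L$ is defined $\mu$-almost everywhere and $\mu(B)=\int L(S)(B)\,d\mu(S)$ for all Borel $B$. It satisfies WM-CCP if it *weakly merges* with each law $\lambda$ of $L$, meaning that $\mu(0\mid S{\restriction}n)-\lambda(0\mid S{\restriction}n)\to0$ holds $\lambda$-almost surely.

**Proposition 2.5.** *The following condition is $\Pi^1_1$ in a real $\alpha$ and a code for a $G_\delta$ system $K$:*

> *$\alpha$ is a Borel code for the graph of a partial map $L$, and $\lambda(L=\lambda)=1$ for all $\lambda\in K$.*

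*The same holds with "$>0$" in place of "$=1$". All three properties in Definition 2.2 are $\Sigma^1_2$ in codes for $G_\delta$ systems.*

*Proof.* Being a Borel code is $\Pi^1_1$, and membership in the coded set has both a $\Sigma^1_1$ and a $\Pi^1_1$ definition. So coding a graph is $\Pi^1_1$. (A partial map with Borel graph is Borel and has Borel domain, by the Lusin–Souslin theorem.)

By (F4), the statement that $\{S:(S,\lambda)\notin\operatorname{graph}L\}$ has $\lambda$-measure at most $q$ is $\Pi^1_1$. Take $q=0$, or let $q$ range over the rationals below $1$, and then quantify over $\lambda\in K$. Quantifying over $\alpha$ gives the bound for both kinds of reducibility.

Finally, an estimator is coded by a real, and its almost sure convergence under $\lambda$ is an arithmetical condition on that real and $\lambda$. ∎

## §3. Reduction and credence.

**Definition 3.1.** A system $K$ *passes the Bayesian test* if, for each Borel probability measure $\pi$ on $K$, there is a Borel partial map $L$ with $\lambda(L=\lambda)=1$ for $\pi$-almost every $\lambda$.

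Every reducible system passes. For $\sigma$-compact systems the converse holds. This is essentially the result of [12] mentioned above. We include a proof, based on a standard minimax lemma that we will need again.

**Lemma 3.2.** *Let $Y$ be nonempty, compact, and metrizable, let $\mathcal H\subseteq C(Y)$, and let $\varepsilon>0$. Suppose that each Borel probability measure on $Y$ gives some member of $\mathcal H$ an integral less than $\varepsilon$. Then some finite rational convex combination of members of $\mathcal H$ is everywhere less than $\varepsilon$.*

*Proof.* Suppose that the convex hull of $\mathcal H$ misses the open convex set $U=\{f:\max f<\varepsilon\}$. By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\rho$ satisfies $\int f\,d\rho\le\int g\,d\rho$ for all $f\in U$ and $g\in\mathcal H$. Since $U$ is closed under subtracting nonnegative functions, $\rho$ is positive. After normalizing, $\int g\,d\rho\ge\varepsilon$ for all $g\in\mathcal H$, a contradiction. Since $U$ is open, the weights can be made rational. ∎

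**Proposition 3.3.** *A $\sigma$-compact system $K$ that passes the Bayesian test is estimable.*

*Proof.* Let $M,M'\subseteq K$ be disjoint nonempty compact sets and let $\delta>0$. For clopen $U\subseteq2^\omega$, the error $e_U(\lambda,\lambda')=\lambda(U^c)+\lambda'(U)$ is continuous on $M\times M'$.

Given a probability measure on $M\times M'$, apply the Bayesian test to the average of its marginals. Approximating $L^{-1}(M)$ by a clopen set yields a $U$ with average error below $\delta/2$. By Lemma 3.2, some convex combination $\sum q_ie_{U_i}$ is everywhere below $\delta/2$. By Markov's inequality, the clopen set $\{\sum q_i1_{U_i}\ge1/2\}$ tests $M$ against $M'$ with error everywhere below $\delta$.

Write $K$ as an increasing union of compact sets $K_m$. Express $K_m$ as a finite union of compact pieces of diameter at most $1/m$. Test every two disjoint pieces against each other, with error bounds summing to at most $2^{-m}$. Output a member of the first piece that wins all its tests, if there is one.

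If $\lambda$ lies in the piece $M$, then with probability at least $1-2^{-m}$ the piece $M$ wins all its tests. In that case the selected piece meets $M$, so the output is within $2/m$ of $\lambda$. Each of these procedures reads a fixed finite number of bits. Use them in succession and apply the Borel–Cantelli lemma. ∎

The $\sigma$-compact systems are just the $F_\sigma$ systems. Our main result concerns the first Borel class that they do not exhaust.

**Theorem 3.4.** *From a tree $T$ on $2\times\omega$ one can compute a code for a $G_\delta$ system $K_T$ of exchangeable laws with the following properties.*

* **(a)** *The Bayes–Laplace prior weakly merges with every law in $K_T$. One computable estimator, the same for all $T$, converges to $\lambda$ in $\lambda$-probability for every $\lambda\in K_T$. And $K_T$ passes the Bayesian test.*
* **(b)** *If $T$ is good, then $K_T$ is estimable, and hence reducible.*
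* **(c)** *If $T$ is bad, then for every Borel $f:2^\omega\to[0,1]$ there is a $\lambda\in K_T$ with*
$$\lambda\{S:f(S)=\lambda(0)\}=0.$$
*Hence $K_T$ is not even weakly reducible.*

Here is the idea. Each law writes a sequence of descriptions of itself into the world. Any given late description is probably accurate, but false stretches may occur at unpredictable places. Each $y\in2^\omega$ acts as an inspector, who decides where to look by searching through $T_y$. The system consists of the laws that are unlikely to mislead any given inspector.

If some inspector always finishes searching, that inspector provides an estimator. If every inspector can be stalled, Lemma 3.2 gives a single lottery that is likely to stall each of them until a false stretch has passed. The false stretches can then be used to defeat any Borel rule.

**Remark 3.5 (Provenance).** The device of meeting dense open sets during randomly placed stretches comes from Blackwell [4] and was developed in [12, 13]. Searching a tree below a bound is a familiar step in completeness proofs. For $\boldsymbol\Sigma^1_2$-complete problems in analysis see [1, 2], and for the use of completeness to exclude lists of obstructions see [15]. The new ingredient here is the simultaneous stalling of continuum many inspectors.

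## §4. Laws that describe themselves.

### 4.1. Transcripts.

A *transcript* is a sequence $x=((c_n,\theta_n))_{n\in\omega}$ of pairs of members of $\mathcal N$. We call $c_n$ the *claim* and $\theta_n$ the *allowance* at position $n$. The space $X$ of transcripts is a countable product of copies of $\omega$, and carries the product topology.

The *$k$-view* of $x$ is the finite array $((c_n{\restriction}k,\theta_n{\restriction}k))_{n<k}$. A *$k$-sketch* is a finitely supported rational probability distribution on $k$-views. A $(k+1)$-sketch *refines* the $k$-sketch that is its marginal. There is just one $0$-sketch, $p_0$.

For each $k$-sketch $p$, fix a bijection between $\omega$ and the set of pairs $(p',J)$ in which $p'$ refines $p$ and $J\in\omega$. Do so computably in $k$ and $p$. Every *parameter* $\xi\in\mathcal N$ then determines sketches $p_k$ and numbers $J_k$ by the rule
$$\xi(k)\text{ codes the pair }(p_{k+1},J_k)\text{, relative to }p_k.$$
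By Kolmogorov's extension theorem, there is a unique Borel probability measure $\kappa_\xi$ on $X$ under which the $k$-view has distribution $p_k$ for every $k$.

### 4.2. From transcripts to coins.

List computably all statements of the forms "$c_n(i)=v$" and "$\theta_n(i)=v$". Let the *digit* $z_m(x)\in\{0,1\}$ be the truth value of the $m$th statement in $x$. For $a\in\{0,1\}$ put
$$\beta(a,x)=\frac{2a}{3}+\frac19+\sum_{m\ge0}\frac{2z_m(x)}{3^{m+3}}.$$
Let $C$ be the set of values of this expression for arbitrary $a$ and arbitrary binary digits. It is a compact Lebesgue-null subset of $[\frac19,\frac29]\cup[\frac79,\frac89]$.

Using continued fractions, fix a computable homeomorphism $r$, with computable inverse, from $\mathcal N$ onto the irrationals in $(\frac13,\frac23)$. Set
$$w_\xi=\frac32\Big(r(\xi)-\int\beta(0,x)\,d\kappa_\xi(x)\Big)\in\Big(\frac16,\frac56\Big)$$
and
$$\lambda_\xi=\int\big[(1-w_\xi)\,\nu_{\beta(0,x)}+w_\xi\,\nu_{\beta(1,x)}\big]\,d\kappa_\xi(x).\tag{1}$$
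So $\lambda_\xi$ draws a transcript $x$ and an independent bit $a$, and then tosses a coin of bias $\beta(a,x)$ forever. The weight $w_\xi$ was chosen so that
$$\lambda_\xi(0)=r(\xi).\tag{2}$$
Each digit is determined by a view of known size. So the integrals above can be computed from the sketches to any accuracy, and $\xi\mapsto\lambda_\xi$ is computable. In particular it is continuous.

**Lemma 4.1.** *There are a computable function $\ell(n)\to\infty$ and a computable rule that guesses the first $\ell(n)$ digits of $x$ from $S{\restriction}n$, such that for all $a$ and $x$ the rule errs with $\nu_{\beta(a,x)}$-probability at most $2e^{-\sqrt n/162}$.*

*Proof.* For $n\ge1$, let $\ell=\ell(n)$ be greatest with $3^{4\ell}\le n$. The possible values of $(a,z_0,\dots,z_{\ell-1})$ divide $C$ into parts whose convex hulls are at least $3^{-\ell-2}$ apart. Choose the hull nearest to the observed frequency of $0$'s. An error requires that frequency to differ from the bias by at least $3^{-\ell}/18$. Hoeffding's inequality gives the bound. ∎

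### 4.3. Inspectors.

Fix $T$. For $y\in2^\omega$ and $\theta\in\mathcal N$, let $h(y,\theta)$ be the least $m$ such that $T_y$ has no node $u$ of length $m$ with $u(i)\le\theta(i)$ for all $i<m$. If there is no such $m$, let $h(y,\theta)=\infty$. Note three things.

* $h(y,\theta)$ is nondecreasing in $\theta$, for the pointwise order.
* Whether $h(y,\theta)\le m$ can be computed from $T$, $y{\restriction}m$, and $\theta{\restriction}m$.
* If $T_y$ has no infinite branch, then $h(y,\theta)$ is finite for every $\theta$, by König's lemma.

Given a transcript, put $\Theta_j=\theta_0+\dots+\theta_j$. The *$j$th report* of inspector $y$ is the claim
$$R^y_j=c_{h(y,\Theta_j)}.$$
It is undefined when $h(y,\Theta_j)=\infty$.

**Definition 4.2.** A parameter $\xi$, with associated numbers $J_k$, is *candid* if the following hold for every $k$.

* **(i)** For each $n\ge J_k$, we have $\kappa_\xi(c_n{\restriction}k\ne\xi{\restriction}k)\le2^{-k}$.
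* **(ii)** For each $y\in2^\omega$,
$$\kappa_\xi\big(\text{for some }j\ge J_k,\ R^y_j\text{ is defined and }R^y_j{\restriction}k\ne\xi{\restriction}k\big)\le2^{-k}.$$

We set $K_T=\{\lambda_\xi:\xi\text{ is candid}\}$.

**Lemma 4.3.** *$K_T$ is $G_\delta$, with a code uniformly computable from $T$.*

*Proof.* The probabilities in (i) are rationals computed from initial segments of $\xi$. The event in (ii) is the increasing union, over $m>k$, of the events obtained by also requiring $j<m$ and $h(y,\Theta_j)<m$. The $m$th of these depends only on $y{\restriction}m$ and the $m$-view. Its probability is therefore a rational computed from $T$, $y{\restriction}m$, and $\xi{\restriction}m$. So candour is $\Pi^0_1$ in $\xi$ and $T$.

Let $D$ be the $\Pi^0_2$ set of those $\mu\in\mathcal P$ for which $\mu(0)$ is an irrational in $(\frac13,\frac23)$. On $D$ the map $\mu\mapsto\xi_\mu=r^{-1}(\mu(0))$ is computable. By (2),
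$$K_T=\{\mu\in D:\xi_\mu\text{ is candid and }\mu=\lambda_{\xi_\mu}\}.$$
This is a relatively $\Pi^0_1(T)$ subset of $D$, uniformly in $T$. ∎

## §5. Learning.

Since $\xi\mapsto\lambda_\xi$ is computable, it is enough to estimate the parameter.

*Proof of Theorem 3.4(a).* Let $\lambda$ be exchangeable. Then $\lambda(0\mid S{\restriction}n)$ is the conditional expectation of the bias given $S{\restriction}n$. The bias is almost surely the limiting frequency of $0$'s, so the martingale convergence theorem shows that $\lambda(0\mid S{\restriction}n)$ tends to that frequency. So does $\bar\nu(0\mid S{\restriction}n)$, which equals $(s+1)/(n+2)$ when $S{\restriction}n$ contains $s$ zeros. This gives weak merging.

For the estimator, let $m=m(n)$ be greatest such that all statements "$c_m(i)=v$" with $i,v<m$ are among the first $\ell(n)$. This number does not depend on the data, and it tends to infinity. Guess the digits by Lemma 4.1. For $i<m$, estimate $\xi(i)$ by the least $v<m$ for which "$c_m(i)=v$" is guessed true. In all remaining cases estimate it by $0$.

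Fix a candid $\xi$ and a number $k$. For large $n$, the number $m$ exceeds $k$, $J_k$, and all the values of $\xi{\restriction}k$. By (i), the first $k$ entries of the estimate are then correct except with probability at most $2^{-k}+2e^{-\sqrt n/162}$. As $k$ is arbitrary, the estimates converge to $\xi$ in probability.

Finally, let $\pi$ be a probability measure on $K_T$. Draw $\lambda$ from $\pi$ and then $S$ from $\lambda$. By bounded convergence, the estimated law converges to $\lambda$ in probability for this joint distribution. So it converges almost surely along some fixed subsequence. Let $L(S)$ be the limit along that subsequence, where it exists. By Fubini's theorem, $\lambda(L=\lambda)=1$ for $\pi$-almost every $\lambda$. ∎

*Proof of Theorem 3.4(b).* Choose $y$ such that $T_y$ has no infinite branch. Then all of $y$'s reports are defined, on every transcript. Let $\xi$ be candid. By (ii) and the Borel–Cantelli lemma, $R^y_j\to\xi$ holds $\kappa_\xi$-almost surely.

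The string $R^y_j{\restriction}j$ can be computed from $T$, $y$, and finitely many digits of the transcript. Given $S{\restriction}n$, guess the first $\ell(n)$ digits. Take the greatest $j\le n$ for which that computation finishes using only the guessed digits, and output its result followed by zeros. If there is no such $j$, output the zero sequence.

By Lemma 4.1 and the Borel–Cantelli lemma, the guesses are almost surely correct for all large $n$. In that event the chosen $j$ tends to infinity. So the outputs converge to $\xi$ almost surely. ∎

## §6. Undermining.

Throughout this section $T$ is bad.

### 6.1. Two lemmas.

**Lemma 6.1 (Stalling).** *Let $F:\mathcal N\to\omega$ be any function and let $\varepsilon>0$. There is a finitely supported rational probability distribution $\pi$ on $\mathcal N$ such that*
$$\pi\{\theta:h(y,\theta)\le F(\theta)\}<\varepsilon\qquad\text{for every }y\in2^\omega.$$

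*Proof.* Each set $D_\theta=\{y:h(y,\theta)\le F(\theta)\}$ is clopen. Let $\rho$ be a Borel probability measure on $2^\omega$. By (F1), choose branches $u_y$ of $T_y$ in a $\rho$-measurable way. Choose $\theta$ such that
$$\rho\{y:u_y(i)>\theta(i)\}\le\varepsilon2^{-i-2}\qquad\text{for every }i.$$
Outside a set of measure at most $\varepsilon/2$, the branch $u_y$ lies below $\theta$, and so $h(y,\theta)=\infty$. Hence $\rho(D_\theta)<\varepsilon$. Now apply Lemma 3.2 to the indicator functions of the sets $D_\theta$. ∎

It matters that $F$ is arbitrary. The length of a false stretch will be dictated to us after we have chosen an allowance.

A *stem* is a finite sequence of members of $\mathcal N\times\mathcal N$. Write $[\sigma]$ for the set of transcripts that begin with the stem $\sigma$.

**Lemma 6.2.** *Let $g_0,g_1,\ldots:X\to\mathcal N$ be Borel. To each $k$ and each stem $\sigma$ we can assign a stem $\operatorname{ext}_k(\sigma)$ extending $\sigma$ and a number $\operatorname{val}_k(\sigma)$, with the following property. If $\sigma_0,\sigma_1,\dots$ are stems and $x\in[\operatorname{ext}_k(\sigma_k)]$ for every $k$, then $g_k(x)(k)=\operatorname{val}_k(\sigma_k)$ for every $k$.*

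*Proof.* For this proof only, give $X$ the topology generated by the sets $[\sigma]$. It is finer than the usual topology, so the sets $B_{k,v}=\{x:g_k(x)(k)=v\}$ remain Borel. By (F3), there are open sets $U_{k,v}$ and dense open sets $O_0,O_1,\dots$ such that $B_{k,v}$ and $U_{k,v}$ agree on $G=\bigcap_kO_k$ for all $k$ and $v$. The set $G$ is dense, since any stem can be extended into $O_0,O_1,\dots$ in turn.

Given $k$ and $\sigma$, pick $x'\in G\cap[\sigma]$ and let $\operatorname{val}_k(\sigma)=v=g_k(x')(k)$. Then $x'$ lies in the open set $U_{k,v}\cap O_k$. Let $\operatorname{ext}_k(\sigma)$ be an initial segment $\tau$ of $x'$ that extends $\sigma$ and satisfies $[\tau]\subseteq U_{k,v}\cap O_k$.

Any $x$ as in the statement lies in $G$ and in each $U_{k,\operatorname{val}_k(\sigma_k)}$. So it lies in each $B_{k,\operatorname{val}_k(\sigma_k)}$. ∎

### 6.2. A candid law that cannot be identified.

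**Proposition 6.3.** *For any Borel maps $g_0,g_1,\ldots:X\to\mathcal N$ there is a candid $\xi$ such that*
$$\kappa_\xi\{x:g_k(x)=\xi\text{ for some }k\}=0.$$

*Proof.* Fix the assignments of Lemma 6.2. We construct $\xi$ and a random transcript together.

At the start of stage $k$ we have a string $\xi{\restriction}k$ and a number $n_k\ge k$, neither of them random. We also have a random stem of length $n_k$. It takes finitely many values, with rational probabilities, and the distribution of its $k$-view is the sketch $p_k$ determined by $\xi{\restriction}k$. We begin with $n_0=0$.

**Stage $k$.** Let $\gamma_k$ be $\xi{\restriction}k$ followed by zeros. By *padding* we mean entries whose claim is $\gamma_k$ and whose allowance is the zero function. Put
$$\varepsilon_k=2^{-k-2},\qquad N_k=(n_k+1)/\varepsilon_k.$$

For each possible value $\sigma$ of the current stem, we define numbers $n_k=t_0<t_1<\dots<t_{N_k}$ and distributions $\pi_i$ for $i<N_k$. Suppose that $t_i$ is given. For $\theta\in\mathcal N$, form $\sigma_{i,\theta}$ by padding $\sigma$ to length $t_i$ and then placing $(\gamma_k,\theta)$ at position $t_i$. Let
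$$F_i(\theta)=|\operatorname{ext}_k(\sigma_{i,\theta})|>t_i.$$
Obtain $\pi_i$ by applying Lemma 6.1 to $F_i$ and $\varepsilon_k$. Let $t_{i+1}$ be the maximum of $F_i$ on the support of $\pi_i$.

Now extend the random stem. Given that it is $\sigma$, draw $i<N_k$ uniformly and then draw $\theta$ from $\pi_i$. Pass to $\operatorname{ext}_k(\sigma_{i,\theta})$. Pad the result to a length $n_{k+1}>n_k$ that is common to the finitely many possible outcomes. Call
$$W_k=[t_i,F_i(\theta))\subseteq[t_i,t_{i+1})$$
the *wild interval* of the stage. Every position in $[n_k,n_{k+1})\setminus W_k$ carries the claim $\gamma_k$. Since the intervals $[t_i,t_{i+1})$ are disjoint,
$$\Pr(d\in W_k\mid\sigma)\le1/N_k\qquad\text{for any }d\in\omega\cup\{\infty\}\text{ determined by }\sigma.\tag{3}$$

Let $p_{k+1}$ be the distribution of the $(k+1)$-view of the new stem. It refines $p_k$. The number $\operatorname{val}_k(\sigma_{i,\theta})$ has only finitely many possible values. Choose $J_k\ge n_{k+1}$ such that the code of $(p_{k+1},J_k)$ is none of these values, and let $\xi(k)$ be that code. This ends the stage.

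**The maps $g_k$ fail.** The stages produce a parameter $\xi$ and a random transcript $x$. The views of $x$ have the distributions $p_k$, so $x$ has distribution $\kappa_\xi$. By Lemma 6.2 and the choice of $\xi(k)$, every possible sequence of draws gives $g_k(x)(k)\ne\xi(k)$ for all $k$. It remains to show that $\xi$ is candid.

**Condition (i).** Let $n\ge J_k$. Then $n\in[n_m,n_{m+1})$ for some $m>k$. Unless $n\in W_m$, the claim at $n$ is $\gamma_m$, which extends $\xi{\restriction}k$. By (3), the exception has probability at most $1/N_m\le2^{-k}$.

**Condition (ii).** Fix $y$. Let $\theta^m$ be the allowance drawn at stage $m$, and write $W_m=[s_m,e_m)$. Thus $\theta^m$ stands at position $s_m$. Say that stage $m$ *fails* if either

* **(A)** $h(y,\theta^m)\le e_m$; or
* **(B)** $h(y,\Theta_j)\in W_m$ for some $j<s_m$.

By the choice of the distributions $\pi_i$, event (A) has probability at most $\varepsilon_m$.

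For (B), condition on the stem $\sigma$ with which stage $m$ begins. Padding has allowance zero. So each $\Theta_j$ with $j<s_m$ is one of the $n_m+1$ partial sums of the allowances in $\sigma$, counting the empty sum. These sums, and the corresponding values of $h$, are determined by $\sigma$. By (3), event (B) has probability at most $(n_m+1)/N_m=\varepsilon_m$.

The probability that some stage $m\ge k$ fails is therefore at most
$$\sum_{m\ge k}2\varepsilon_m=2^{-k}.$$

Suppose that none of these stages fails. Let $j\ge J_k$, and suppose that $d=h(y,\Theta_j)$ is finite. Since $j\ge n_{k+1}>s_k$, we have $\Theta_j\ge\theta^k$. Hence $d\ge h(y,\theta^k)>e_k>n_k$, and so $d\in[n_m,n_{m+1})$ for some $m\ge k$.

If $j<s_m$, then $d\notin W_m$, because (B) does not occur. If $j\ge s_m$, then $\Theta_j\ge\theta^m$, so $d>e_m$, because (A) does not occur. Either way $R^y_j=c_d=\gamma_m$, which extends $\xi{\restriction}k$. This proves (ii). ∎

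*Proof of Theorem 3.4(c).* Let $f$ be Borel. By (F4), the set
$$Z=\{(x,\xi):\nu_{\beta(a,x)}(f=r(\xi))>0\text{ for some }a\in\{0,1\}\}$$
is Borel. A probability distribution has only countably many atoms, and $r$ is injective. So each section $Z_x$ is countable. By (F2), $Z$ is covered by the graphs of Borel maps $g_0,g_1,\ldots:X\to\mathcal N$.

Proposition 6.3 gives a candid $\xi$ such that $(x,\xi)\notin Z$ for $\kappa_\xi$-almost every $x$. By (1) and (2),
$$\lambda_\xi\{S:f(S)=\lambda_\xi(0)\}=0.$$

Finally, given a Borel partial map $L$ into $\mathcal P$, take $f(S)=L(S)(0)$ where $L$ is defined and $f(S)=0$ elsewhere. Then $\lambda(L=\lambda)=0$ for some $\lambda\in K_T$. ∎

**Remark 6.4 (Measurability is needed).** Assume the Continuum Hypothesis. For each $\lambda\in K_T$, choose a subsequence along which the estimator of part (a) converges $\lambda$-almost surely. Let $B_\lambda$ be the set of worlds at which it converges to $\lambda$ along that subsequence. Then $B_\lambda$ has measure one for $\lambda$ and is null for every other law in $K_T$.

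Well-order the laws in type at most $\omega_1$, and remove from each $B_\lambda$ its predecessors. This gives disjoint Borel sets, each certain for its own law. So it is not enough to require that the individual chance hypotheses be Borel: the conclusion about weak reducibility depends on the theory being measurable as a whole.

## §7. Consequences.

### 7.1. No criterion.

**Corollary 7.1.** *Reducibility, weak reducibility, and estimability are each $\boldsymbol\Sigma^1_2$-complete as properties of codes for $G_\delta$ systems. No $\boldsymbol\Pi^1_2$ condition is equivalent to any of them, even among systems of exchangeable laws with all the properties in Theorem 3.4(a).*

*Proof.* Proposition 2.5 gives the upper bound. By Theorem 3.4, each of the three properties holds of $K_T$ exactly when $T$ is good. ∎

This excludes every criterion that asks all objects of some kind to pass a Borel or analytic test, so long as the objects are coded by reals and the codes form a coanalytic set. Countably additive distributions over the laws, compact subsystems, and Borel decision problems are all objects of that kind. In particular, the finitely additive distributions in Weis's characterization cannot be traded for any criterion of this form.

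It also excludes lists of forbidden configurations. For a Borel map $M:2^\omega\to\mathcal P$, write $\lambda M=\int M(S)\,d\lambda(S)$. Say that $K'$ *contains a garbled copy* of $K$ if, for some such $M$, the map $\lambda\mapsto\lambda M$ sends $K$ injectively into $K'$.

In that case any reduction $L'$ of $K'$ yields one of $K$. Indeed, the set
$$\{(S,\lambda)\in2^\omega\times K:M(S)(L'=\lambda M)=1\}$$
is a Borel graph, and its section at each $\lambda\in K$ has $\lambda$-measure one. So containing a garbled copy of an irreducible system is an obstruction to reducibility.

**Corollary 7.2.** *Let $\mathcal O$ be a collection of irreducible systems that is countable, or more generally is given by a $\boldsymbol\Sigma^1_2$ set of Borel codes. Then some irreducible $K_T$ contains no garbled copy of any member of $\mathcal O$.*

*Proof.* By (F4), the value $\lambda M$ has both analytic and coanalytic definitions from $\lambda$ and a Borel code for $M$. Hence the set of $T$ for which $K_T$ contains such a copy is $\boldsymbol\Sigma^1_2$. It is included in the set of bad trees, which is not $\boldsymbol\Sigma^1_2$. So the inclusion is strict. ∎

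### 7.2. No recipe.

We return to the search for theories suited to computable priors. Let
$$K_T^+=K_T\cup\{\nu_b:b\in(0,1)\setminus C\}.$$
This is again a $G_\delta$ system of exchangeable laws, with a code computable from $T$.

**Corollary 7.3.** *If $T$ is good, then $K_T^+$ has a reduction for which the computable prior $\bar\nu$ satisfies both $\mathrm{CCP}^{**}$ and WM-CCP. If $T$ is bad, then $K_T^+$ is not weakly reducible.*

*Proof.* The second claim follows from Theorem 3.4(c). For the first, assign $\nu_b$ to the worlds with limiting frequency $b\in(0,1)\setminus C$. On the worlds with limiting frequency in $C$, follow a reduction of $K_T$. Every law in $K_T$ is concentrated on the latter worlds, so the resulting theory $L$ is proper.

Under $\bar\nu$ the limiting frequency is uniformly distributed, and $C$ is Lebesgue-null. Hence
$$\int L(S)(B)\,d\bar\nu(S)=\int_0^1\nu_b(B)\,db=\bar\nu(B).$$
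Weak merging with all exchangeable laws was shown in Section 5. ∎

The prior here is computable. The next result says how far from computable the theory may have to be.

**Corollary 7.4.**

* **(i)** *Every reducible effective system has a reduction with a $\Delta^1_2$ Borel code.*
* **(ii)** *For every $\Delta^1_2$ set $A\subseteq\omega$ there is a computable good tree $T$ such that neither $K_T$ nor $K_T^+$ is the set of laws of any theory, proper or not, with a code hyperarithmetic in $A$.*

*Proof.* (i) By Proposition 2.5, the codes of maps $L$ with $\lambda(L=\lambda)=1$ for all $\lambda\in K$ form a nonempty $\Pi^1_1$ set. Every such set has a $\Delta^1_2$ member, by the Novikov–Kondô–Addison theorem [14, §4E]. Restrict the coded map to $L^{-1}(K)$.

(ii) Take uniformly computable trees $T^e$ such that $H=\{e:T^e\text{ is good}\}$ is not $\Delta^1_2$. Let $H_A$ be the set of $e$ for which some map $L$, with a code hyperarithmetic in $A$, satisfies $\lambda(L=\lambda)>0$ for all $\lambda\in K_{T^e}$.

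The class $\Pi^1_1(A)$ is closed under existential quantification over reals hyperarithmetic in $A$ [14, 4D.3]. So Proposition 2.5 shows that $H_A$ is $\Pi^1_1(A)$, and hence $\Delta^1_2$. By Theorem 3.4(c), $H_A\subseteq H$. Therefore there is an $e\in H\setminus H_A$, and $T=T^e$ is as required. ∎

### 7.3. Tally.

| Kind of system | When is it reducible? | Does the Bayesian test suffice? |
|---|---|---|
| Countable | When the laws are pairwise singular | Yes |
| Stationary ergodic laws | Always | Yes |
| $\sigma$-compact | When it passes the Bayesian test | Yes |
| $G_\delta$, exchangeable laws | A $\boldsymbol\Sigma^1_2$-complete question | No, and no $\boldsymbol\Pi^1_2$ condition characterizes reducibility |

The first three rows are classical (Example 2.3 and Proposition 3.3). The last is Corollary 7.1.

## §8. Conclusion.

Belot showed that a simple theory of chance can require an uncomputable prior. The reverse also happens. An effectively presented system of laws can suit the Bayes–Laplace prior and yet require a theory that no iteration of the Halting Problem along a computable ordinal will produce.

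This bears on the Best System account, if that account is offered as a general method for passing from candidate laws to an assignment of laws to worlds. Suppose that its standards of simplicity and fit yield a Borel theory hyperarithmetic in a presentation of the candidates. By Corollary 7.4, there is then an effective system that has a reduction, but on which the method gives some candidate chance zero of being the law, by that candidate's own lights. The same goes for any other method of that complexity.

The result has limits. It concerns Borel theories and uncountable systems, and the laws were built for the purpose and need not be individually computable. Reductionists who admit only ergodic laws, or only $\sigma$-compact systems, are untouched. What the theorem shows is that they need some such restriction if they want a criterion or a method, and that exchangeability and learnability together do not provide one. The argument does not settle whether independence of trials would provide one. That is the natural next case, and it is closely related to the recovery of signals from independent noise [9].

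## REFERENCES

[1] Becker, H. (1987). Pointwise limits of subsequences and $\Sigma^1_2$ sets. *Fundamenta Mathematicae*, **128**, 159–170.

[2] Becker, H., Kahane, S., & Louveau, A. (1993). Some complete $\Sigma^1_2$ sets in harmonic analysis. *Transactions of the American Mathematical Society*, **339**, 323–336.

[3] Belot, G. (2024). Unprincipled. *Review of Symbolic Logic*, **17**(2). doi:10.1017/S1755020323000151.

[4] Blackwell, D. (1980). There are no Borel SPLIFs. *Annals of Probability*, **8**, 1189–1190.

[5] Breiman, L., Le Cam, L., & Schwartz, L. (1964). Consistent estimates and zero-one sets. *Annals of Mathematical Statistics*, **35**, 157–161.

[6] Hall, N. (1994). Correcting the guide to objective chance. *Mind*, **103**, 505–517.

[7] Kechris, A. (1973). Measure and category in effective descriptive set theory. *Annals of Mathematical Logic*, **5**, 337–384.

[8] Kechris, A. (1995). *Classical Descriptive Set Theory*. New York: Springer.

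[9] Lev, N., Peled, R., & Peres, Y. (2013). Separating signal from noise. arXiv:1312.6843.

[10] Lewis, D. (1980). A subjectivist's guide to objective chance. In Jeffrey, R., editor. *Studies in Inductive Logic and Probability* II. Berkeley: University of California Press, pp. 263–294.

[11] Lewis, D. (1994). Humean supervenience debugged. *Mind*, **103**, 473–490.

[12] Mauldin, R. D., Preiss, D., & von Weizsäcker, H. (1983). Orthogonal transition kernels. *Annals of Probability*, **11**, 970–988.

[13] Mauldin, R. D., & von Weizsäcker, H. (1991). Some orthogonality preserving kernels which are not completely orthogonal. *Annals of Probability*, **19**, 396–400.

[14] Moschovakis, Y. (2009). *Descriptive Set Theory* (second edition). Providence: American Mathematical Society.

[15] Todorčević, S., & Vidnyánszky, Z. (2021). A complexity problem for Borel graphs. *Inventiones Mathematicae*, **226**, 225–249.

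[16] Weis, L. (1984). A characterization of orthogonal transition kernels. *Annals of Probability*, **12**, 1224–1227.
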